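# Validation of Monotone Classifiers Using the Harris Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Call a binary classification rule monotone if adding an example never moves a prediction away from that example's label. Nearest neighbor rules are monotone, and so are network classifiers that are far from local, such as label propagation and minimum cut. We give a PAC upper bound on the error rate of every monotone classifier trained on $n$ i.i.d. examples. The bound applies to the classifier that uses all the examples, needs no other data, and takes as many retrainings as leave-one-out.

Suppose each label has probability at least $1/4$ and each prediction depends only on a fixed region that holds at most $k$ in-sample examples on average. Then, for failure probability $\delta\le 1/10$, the expected range of the bound is $O(k^{1/4}\sqrt{\ln(1/\delta)/n})$. The case $k=n$ assumes no locality and has order $n^{-1/4}$. When this rate is below one, it is optimal for every $k$: on certain networks with i.i.d. nodes, of size exponential in $\sqrt k$, no validation method for label propagation or minimum cut improves it by more than a constant factor. We also give a bound for arbitrary fixed networks. It allows the labeled nodes to be selected dependently, given known lower bounds on their conditional odds of selection.

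**Index Terms**

Collective classification, Cross-validation, Error bounds, Label propagation, Nearest neighbor, Statistical learning

## I. INTRODUCTION

A labeled sample has two jobs. It must produce a classifier, and it must tell us how often that classifier will be wrong on new data. Reserving part of the sample for the second job takes it away from the first. So we would like to know which classifiers can be trained on the whole sample and still be validated, and how accurately.

This paper answers that question for monotone rules. These are the rules for which an example can only count in favor of its own label. In a network, monotonicity expresses homophily, the principle that linked nodes tend to agree. It holds for label propagation [1], minimum cut [2], and iterated weighted votes [3], even though one label can affect predictions throughout the graph.

We seek probably approximately correct (PAC) upper bounds. Such a bound is computed from the sample and, with probability at least $1-\delta$, is no less than the error rate of the classifier trained on that sample. Its range is the amount by which it exceeds that error rate. We want exponential bounds, whose range grows only with $\ln(1/\delta)$.

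Earlier exponential bounds of this kind rely on locality. For $k$-nearest neighbor ($k$-nn) classifiers with fixed $k$, Devroye and Wagner [4] obtain range $O(n^{-1/3})$, and Bax [5] obtains expected range $O(n^{-2/5})$. Bax, Weng, and Tian [6] apply inclusion and exclusion to $r$ withheld sets to reach $O(n^{-r/(2r+1)})$, which they later improve to $O(\sqrt{(k+\ln n)/n})$ [7]. In [6] they ask whether averaging over all choices of withheld sets gives better bounds. They also ask for bounds for network classifiers, and they single out two hard cases: rules that are not local, and nodes that are not i.i.d. Existing bounds for networks use further structure, such as a small cut [8], collective stability [9], or cohorts of nodes [10].

More is known about mean squared error, which yields ranges proportional to $\delta^{-1/2}$. Building on Rogers and Wagner [11], Devroye and Wagner show that leave-one-out has root mean squared error $O(k^{1/4}n^{-1/2})$ for $k$-nn [4] and $O(n^{-1/4})$ for certain kernel rules [12]. Nachum, Urbanke, and Weinberger [13] and Du, Liu, Li, and Guo [14] give sharp limits for cross-validation. Those limits do not exclude better methods. For example, a majority vote over the whole sample is hard for leave-one-out, but it is easy to validate, because it chooses between two fixed classifiers.

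Our method starts from a simple observation. If we withhold only examples with label $y$, then a monotone classifier can only get worse on label $y$. So a bound for the weakened classifier on that label also holds for the full classifier. Maurer [15] uses monotonicity in a similar way to bound missing mass. When neither label is rare, withholding about $m$ examples raises the expected error rate by $O(m/\sqrt n)$, whether or not the rule is local. One holdout set per label therefore gives, for the best $m$,

$$O\!\left(\frac{1}{\sqrt m}\right)+O\!\left(\frac{m}{\sqrt n}\right)=O(n^{-1/6}). \tag{1}$$

We improve the first term by averaging over all holdout sets. Given the sample, the events that different examples are withheld and misclassified are positively correlated. The Harris Inequality [16] then shows that the average satisfies the same exponential inequality as a test on $n$ independent examples, for exponents up to order $m$. The tradeoff becomes

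$$O\!\left(\frac{1}{m}\right)+O\!\left(\frac{m}{\sqrt n}\right)=O(n^{-1/4}). \tag{2}$$

For rules that consult a fixed region with about $k$ examples, the range falls to $O(k^{1/4}n^{-1/2})$. We prove a matching lower bound for every validation method. So Gaussian-style $O(n^{-1/2})$ bounds extend to monotone network classifiers when $k$ is bounded, and in general they fail when $k$ grows.

Several ingredients are standard. Products of mean-one factors, and their averages over data splits, are used in [14], [17], and [18]. The $m/\sqrt n$ term is a relative of the bound on the total influence of a monotone Boolean function [19]. The lower bound applies the second moment method for sparse mixtures [20] to unseen features, whose total mass is known to be hard to estimate [21].

Section II gives definitions. Section III proves the error bound, its expected range, and the lower bound. Section IV treats nearest neighbors, randomized thresholds, and fixed networks. Section V lists open questions.

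## II. DEFINITIONS, NOTATION, NETWORK CLASSIFIERS, AND THE HARRIS INEQUALITY

Let $F$ consist of $n$ in-sample examples $(x_i,y_i)$ drawn i.i.d. from a distribution $D$ on a set of possible examples. Inputs are arbitrary, and labels are in $\{0,1\}$. A *rule* assigns a classifier $g_T$ to each finite multiset $T$ of possible examples. We assume all functions are measurable. The quantity to bound is

$$p^*=Pr\{g_F(x)\ne y\mid F\}, \tag{3}$$

where $(x,y)$ is a new example from $D$. Unless conditioned, probabilities and expectations are over all randomness, including $F$. The *range* of a bound $U$ is $(U-p^*)_+=\max(U-p^*,0)$. We write $I()$ for the indicator function and set $\lambda=\ln(2/\delta)$.

A rule is *monotone* if, for every $T$, every input $x$, and every possible example $(x',y)$,

$$g_T(x)=y\implies g_{T+(x',y)}(x)=y. \tag{4}$$

A rule has *reach* $k$ under $D$ if each input $x$ has a set $B(x)$ of possible examples such that $D(B(x))\le k/n$ and $g_T(x)$ depends only on the examples of $T$ in $B(x)$. Every rule has reach $n$.

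A network has a finite undirected base graph with nonnegative edge weights. Some base nodes, called *anchors*, may have permanent labels. We consider two settings.

- In a *growing network*, each example is a new labeled node. Its edge weights to base nodes and to other examples are fixed functions of the inputs.
- In a *fixed network*, each base node $v$ has a true label $y_v$, and the example $(v,y_v)$ reveals it.

*Label propagation* [1] gives node $v$ the score $u_T(v)$. This is the probability that a weighted random walk from $v$ reaches a labeled node and that the first such node has label 1. A new node to be classified receives the weighted average of its neighbors' scores, as in [22], or zero if it has no neighbors. The prediction is 1 if the score exceeds $1/2$.

*Minimum cut* [2] inserts the node to be classified, if it is new. It then labels all unlabeled nodes to minimize the total weight of edges that join different labels. Among minimizers, it selects the one with the fewest 1's.

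The appendix shows that these rules, and several others, are monotone.

We use three standard inequalities.

- *Harris Inequality* [16]. Let $V$ be a random subset of a finite set, with independent memberships. If $f_1,\dots,f_t$ are nonnegative functions that are nonincreasing under inclusion, then

$$E\Big\{\prod_i f_i(V)\Big\}\ge\prod_i E\{f_i(V)\}. \tag{5}$$

  The usual statement has two functions, and (5) follows from it by induction.
- *Hoeffding's Lemma* [23]. If $\bar X$ is the mean of $n$ independent variables in $[0,1]$, then $E\{e^{\theta(\bar X-E\bar X)}\}\le e^{\theta^2/(8n)}$ for all real $\theta$.
- *Pinsker's Inequality.* Total variation distance is at most $\sqrt{KL/2}$. The divergence of a Bernoulli$(a(1-r))$ variable from a Bernoulli$(a)$ variable is at most $ar^2/(1-a)$. So the total variation distance between $t$ independent copies of each is at most

$$r\sqrt{\frac{ta}{2(1-a)}}. \tag{6}$$

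## III. RESULTS

Select a real number $m$ with $0<m\le n$. For each $i$, independently, form a withheld set $V_i$. It contains example $i$, and it contains each other example *with the same label* independently with probability $m/n$. Let

$$e_i=I(g_{F-V_i}(x_i)\ne y_i),\qquad \hat p=\frac1n\sum_{i=1}^n e_i. \tag{7}$$

The error bound needs only monotonicity:

**Theorem 1.** *For every monotone rule, every $D$, and every $0<\delta<1$,*

$$Pr\{p^*>U\}\le\delta,\qquad\text{where}\quad U=\hat p+\frac mn+\frac{4\lambda}{m}. \tag{8}$$

Its range depends on the reach. For $1\le k\le n$, define

$$\epsilon=k^{1/4}\sqrt{\frac{\lambda}{n}}. \tag{9}$$

**Theorem 2.** *Suppose a monotone rule has reach $k$ under $D$. Let $b$ be the larger of $1-k/n$ and the probability of the less likely label. If $b>0$, then*

$$E\{(U-p^*)_+\}\le\frac{m+1}{n}\sqrt{\frac{k}{2b}}+\frac mn+\frac{4(\lambda+\delta)}{m}. \tag{10}$$

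*In particular, if $b\ge1/4$, $\delta\le1/10$, and $\epsilon\le1$, then $m=\lambda/\epsilon$ gives expected range at most $8\epsilon$.*

No method has a better rate, even one designed for a single known network:

**Theorem 3.** *There is an absolute constant $c>0$ such that, for all integers $1\le k\le n$, some growing network has the following property. Let the rule be label propagation or minimum cut, and let $0<\delta\le1/10$. Let $U'$ be any function of $F$, possibly randomized, such that $Pr\{p^*>U'\}\le\delta$ for every $D$ with equally likely labels under which the rule has reach $k$. Then, for one such $D$,*

$$Pr\{U'-p^*\ge c\min(1,\epsilon)\}\ge\frac13. \tag{11}$$

The constant bound 1 is always valid. So, for $\delta\le1/10$ and label probabilities at least $1/4$, the best worst-case expected range for monotone rules of reach $k$ is $\Theta(\min(1,\epsilon))$.

*Proof of Theorem 1.* Let $q=m/(2n)$, so $q\le1/2$. For each label $y$, let $I_y=\{i:y_i=y\}$. Let $p^*_y$ be the error rate of $g_F$ on new examples with label $y$. (If that label has probability zero, set $p^*_y=0$.) The following inequality would hold with equality if the $e_i$ were errors on an independent test set.

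**Lemma 4.** *For each label $y$,*

$$E\Big\{\prod_{i\in I_y}\big(1+q(p^*_y-e_i)\big)\ \Big|\ y_1,\dots,y_n\Big\}\le1. \tag{12}$$

*Proof of Lemma 4.* Condition on the labels throughout, and assume $I_y$ is not empty. For $V\subseteq I_y$, let $p_y(V)$ be the error rate of $g_{F-V}$ on new examples with label $y$. For $i\in I_y$, let

$$a_i(V)=I\big(i\in V\ \wedge\ g_{F-V}(x_i)\ne y\big). \tag{13}$$

By (4), withholding more examples with label $y$ cannot correct an error on label $y$. So each $a_i$ is nondecreasing in $V$, and $p_y(V)\ge p^*_y$.

Fix $V$. Given $F-V$, the inputs indexed by $V$ are independent draws from the input distribution for label $y$. Hence

$$E\Big\{\prod_{i\in V}\big(1+p_y(V)-a_i(V)\big)\Big\}=1. \tag{14}$$

Replacing $p_y(V)$ by $p^*_y$ increases no factor and leaves every factor nonnegative. Make this replacement, and average over $V$:

$$W=\sum_{V\subseteq I_y}q^{|V|}(1-q)^{|I_y|-|V|}\prod_{i\in V}\big(1+p^*_y-a_i(V)\big). \tag{15}$$

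Then $E\{W\}\le1$.

Now fix $F$, so that $p^*_y$ is a constant. Define

$$q'=\frac{q(1+p^*_y)}{1+qp^*_y}\le 2q=\frac mn. \tag{16}$$

Let $E'$ denote expectation over a set $V\subseteq I_y$ that contains each index independently with probability $q'$. Take $1+p^*_y$ out of each factor in (15), and note that $a_i(V)=0$ for $i\notin V$. This gives

$$W=(1+qp^*_y)^{|I_y|}\,E'\Big\{\prod_{i\in I_y}\Big(1-\frac{a_i(V)}{1+p^*_y}\Big)\Big\}. \tag{17}$$

The factors inside $E'$ are nonnegative and nonincreasing in $V$, so the Harris Inequality applies.

Given $i\in V$, the other indices are in $V$ with probability $q'\le m/n$. Since $a_i$ is nondecreasing, $E'\{a_i(V)\}\le q'E\{e_i\mid F\}$. Therefore

$$W\ge\prod_{i\in I_y}(1+qp^*_y)\Big(1-\frac{q'E\{e_i\mid F\}}{1+p^*_y}\Big)=\prod_{i\in I_y}\big(1+qp^*_y-qE\{e_i\mid F\}\big). \tag{18}$$

Given $F$, the $e_i$ are independent. So the RHS is the conditional expectation, given $F$, of the product in (12). Since $E\{W\}\le1$, the lemma follows. ∎

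Combine the two labels using the Cauchy-Schwarz Inequality:

$$E\Big\{\prod_{i=1}^n\big(1+q(p^*_{y_i}-e_i)\big)^{1/2}\ \Big|\ y_1,\dots,y_n\Big\}\le1. \tag{19}$$

Let $\theta=qn/2=m/4$, and let $\tilde p=\frac1n\sum_i p^*_{y_i}$. Since $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$, Inequality (19) implies

$$E\{e^{\theta(\tilde p-\hat p)}\mid y_1,\dots,y_n\}\le e^{\theta q}. \tag{20}$$

It remains to replace the in-sample label frequencies by the label probabilities. Let $\bar y$ be the mean in-sample label. Then

$$p^*-\tilde p=(E\bar y-\bar y)(p^*_1-p^*_0)\le|\bar y-E\bar y|. \tag{21}$$

The RHS depends only on the labels. By Hoeffding's Lemma, $E\{e^{\theta|\bar y-E\bar y|}\}\le2e^{\theta^2/(8n)}$. Also, $q+\theta/(8n)\le m/n$. So (20) and (21) give

$$E\{e^{\theta(p^*-\hat p-m/n)}\}\le2. \tag{22}$$

By Markov's Inequality, for all $t\ge0$,

$$Pr\{p^*>U+t\}\le\delta e^{-mt/4}. \tag{23}$$

Setting $t=0$ proves Theorem 1. ∎

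The following method computes the bound. Apart from step 3(b), its loop is ordinary leave-one-out.

**monotoneBound**

1. inputs: data set $F$, $m$, $\delta$
2. errors = 0.
3. for $i\in\{1,\dots,n\}$:
   - (a) $V=\{i\}$.
   - (b) for each $j\ne i$ with $y_j=y_i$: add $j$ to $V$ with probability $m/n$.
   - (c) if $g_{F-V}(x_i)\ne y_i$: errors = errors + 1.
4. return $(\text{errors}+m)/n+4\ln(2/\delta)/m$.

If the reach is unknown, run the method for each $m\in\{1,2,4,\dots\}$ up to $n$, with $\delta/(1+\log_2n)$ in place of $\delta$. By the union bound, the smallest result is valid.

*Proof of Theorem 2.* Integrating (23) gives $E\{(p^*-U)_+\}\le4\delta/m$. Since $(U-p^*)_+=U-p^*+(p^*-U)_+$,

$$E\{(U-p^*)_+\}\le E\{\hat p-p^*\}+\frac mn+\frac{4(\lambda+\delta)}{m}. \tag{24}$$

Let $(x,y)$ be a new example. Form $T$ from $F$ by removing one example chosen uniformly at random, then removing each remaining example with label $y$ independently with probability $r=m/n$. The pair $((x,y),T)$ has the same distribution as $((x_i,y_i),F-V_i)$. So

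$$E\{\hat p-p^*\}=Pr\{g_T(x)\ne y\}-Pr\{g_F(x)\ne y\}. \tag{25}$$

We bound this difference for each fixed $(x,y)$. Call an example a *supporter* if it is in $B(x)$ and has label $y$. Let $a$ be the probability of drawing a supporter. Then $na\le k$ and $1-a\ge b$.

Adding a non-supporter cannot correct an error at $(x,y)$. If it is outside $B(x)$, it has no effect. If it is inside $B(x)$, it has label $1-y$, and by (4) it preserves the prediction $1-y$.

Let $H(j)$ be the probability of an error at $(x,y)$ when the rule receives $j$ supporters and $n-j$ non-supporters, drawn independently from their conditional distributions. Then the error probability for $g_F$ is $E\{H(Z)\}$, with $Z\sim\mathrm{Bin}(n,a)$.

The number of supporters in $T$ is $Z'\sim\mathrm{Bin}(n-1,a(1-r))$. Put back the non-supporters removed in the second step. They lie outside $B(x)$, so the prediction does not change. Then add independent non-supporters until there are $n$ examples. This corrects no error, so the error probability for $g_T$ is at most $E\{H(Z')\}$.

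Since $0\le H\le1$, the difference is at most the total variation distance between $Z'$ and $Z$. That distance is zero if $a=0$. Otherwise, compare both variables to $\mathrm{Bin}(n-1,a)$. For $Z'$, use (6). For $Z$, the likelihood ratio of $\mathrm{Bin}(n-1,a)$ to $\mathrm{Bin}(n,a)$ at $j$ is $(n-j)/(n(1-a))$, so the distance is

$$\frac{E|Z-na|}{2n(1-a)}\le\frac1{2n}\sqrt{\frac{na}{1-a}}. \tag{26}$$

Add the two distances, and use $na/(1-a)\le k/b$:

$$E\{\hat p-p^*\}\le\frac{m+1}{n}\sqrt{\frac{k}{2b}}. \tag{27}$$

Together with (24), this proves (10).

For the last statement, $m=\lambda/\epsilon$ satisfies $m\ge\lambda>2$ and $m/n=\epsilon/\sqrt k\le1$. The three terms of (10) are at most $2.2\epsilon$, $\epsilon$, and $4.2\epsilon$. ∎

*Proof of Theorem 3.* We build a network on which the classifier errs exactly when a new node has a feature that no in-sample node has. Some unseen features are merely rare, and others never occur. The sample does not reveal how many are of each kind, so a valid bound must allow for all of them being merely rare. We do not optimize constants.

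*The network.* Let

$$d=\lceil n/k\rceil,\quad \mu=\frac n{2d},\quad h=10^6\sqrt k,\quad \beta=\frac1{200h},\quad s=e^{-\beta\mu},\quad M=\lceil h/s\rceil. \tag{28}$$

Then $\mu\le k$ and $h\le Ms\le2h$.

The base graph has a 0-anchor, a 1-anchor, and $d$ groups of $M$ unlabeled nodes, called features. Each feature has an edge of weight $\omega=1/(8M)$ to the 1-anchor. There are two kinds of possible examples:

- An example with label 1 has a single edge, to the 1-anchor.
- An example with label 0 belongs to one group and has a set $A$ of features from that group. It has edges of weight 1 to each feature in $A$ and to the 0-anchor. It has an edge of weight $|A|+1/2$ to the 1-anchor.

Both rules always classify the first kind correctly. Call a feature *unseen* if no training example has it. We claim that both rules misclassify an example of the second kind if and only if $A$ contains an unseen feature.

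For label propagation, a feature with $t$ training neighbors has score $\omega/(\omega+t)$. So an unseen feature has score 1, and the seen features in $A$ have scores that total at most $1/8$. The new node has score

$$\frac{|A|+1/2+\sum_{v\in A}u_T(v)}{2|A|+3/2}. \tag{29}$$

This exceeds $1/2$ exactly when the sum exceeds $1/4$, which proves the claim.

For minimum cut, take a feature in $A$ with $t$ training neighbors. Its edges cost $\min(t,1+\omega)$ if the new node has label 1, and they cost $\omega$ if it has label 0. The difference lies between $I(t>0)-\omega$ and $I(t>0)$. Now include the new node's edges to the anchors. If $A$ has $z$ unseen features, then the cost of label 1 minus the cost of label 0 lies between $3/8-z$ and $1/2-z$. This is positive for $z=0$ and negative for $z\ge1$, which proves the claim.

*The distributions.* For a set $J$ of features, define $D_J$ as follows. The labels are equally likely. An example with label 0 selects a group uniformly at random. It has no features from $J$, and it has each other feature of its group independently with probability $1-e^{-\beta}$. Predictions for a group depend only on examples from that group, which have probability $1/(2d)\le k/n$. So the rule has reach $k$.

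In group $j$, let $n_j$ be the number of in-sample examples, $K_j$ the number of unseen features, and $J_j$ the number of features in $J$. Under $D_J$,

$$p^*=\frac1{2d}\sum_{j=1}^d\big(1-e^{-\beta(K_j-J_j)}\big). \tag{30}$$

Let $\phi$ be the same expression with every $J_j$ set to zero. It is a function of $F$ alone, and it equals $p^*$ under $D_\emptyset$.

Let $P_0$ denote sampling from $D_\emptyset$. Let $P_1$ denote first placing each feature in $J$ independently with probability $\rho=\eta s$, then sampling from $D_J$, where

$$\eta=\min\left(1,\sqrt{\frac{\ln(1/\delta)}{400dh}}\right). \tag{31}$$

Write $E_0$ and $E_1$ for the corresponding expectations. The group counts have the same joint distribution under both. Each $n_j$ is binomial with mean $\mu$, and $e^z-1-z\le z^2$ for $|z|\le1$. So

$$E\{e^{\pm\beta(n_j-\mu)}\}\le e^{\mu\beta^2}\le2. \tag{32}$$

*The bound is often at least $\phi$ under $P_1$.* Condition on the labels and groups of all in-sample examples. Under both $P_0$ and $P_1$, different features then have independent occurrence patterns. For a feature in group $j$, the likelihood ratio of $P_1$ to $P_0$ is

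$$1-\rho+\rho\,e^{\beta n_j}I(\text{the feature is unseen}). \tag{33}$$

Its second moment under $P_0$ is $1+\rho^2(e^{\beta n_j}-1)$. So the likelihood ratio $\Lambda$ for the whole sample has conditional second moment at most

$$\exp\Big(\eta^2Ms\sum_je^{\beta(n_j-\mu)}\Big). \tag{34}$$

Let $G$ be the event that the sum in (34) is at most $20d$. By (32) and Markov's Inequality, $G$ fails with probability at most $0.1$. On $G$, Expression (34) is at most $\exp(40\eta^2dh)\le\delta^{-0.1}$.

Validity under $D_\emptyset$ means that $P_0\{U'<\phi\}\le\delta$. By the Cauchy-Schwarz Inequality,

$$P_1\{U'<\phi\}\le0.1+\sqrt{\delta\,E_0\{\Lambda^2I(G)\}}\le0.1+\delta^{0.45}\le0.46. \tag{35}$$

*The error rate is usually well below $\phi$ under $P_1$.* The size $|J|$ is binomial with mean $\nu=dM\rho\ge\eta dh\ge40$. By Chebyshev's Inequality,

$$P_1\{|J|<\nu/2\}\le4/\nu\le0.1. \tag{36}$$

Given that one feature is in $J$, each other feature of its group is unseen with probability at most $\rho+E\{e^{-\beta n_j}\}\le3s$, by (32). So

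$$E_1\Big\{\sum_jJ_jK_j\Big\}\le\nu(1+3Ms)\le7h\nu. \tag{37}$$

By Markov's Inequality,

$$P_1\Big\{\beta\sum_jJ_jK_j>\nu/2\Big\}\le14\beta h=0.07. \tag{38}$$

With probability more than $1/3$, none of the events in (35), (36), and (38) occurs. In that case $\beta\sum_jJ_jK_j\le|J|$. Use (30), then $e^z-1\ge z$, then Jensen's Inequality with weights $J_j/|J|$:

$$U'-p^*\ge\phi-p^*\ge\frac{\beta}{2d}\sum_jJ_je^{-\beta K_j}\ge\frac{\beta|J|}{2ed}\ge\frac{\eta}{800e}. \tag{39}$$

Since $dh\le2\cdot10^6\,n/\sqrt k$ and $\ln(1/\delta)\ge\lambda/2$, the RHS is at least $c\min(1,\epsilon)$ for an absolute constant $c$. Finally, $P_1$ is an average over $J$, so (11) holds for some $D_J$. ∎

## IV. APPLICATIONS

This section gives two cases in which Theorem 1 has a Gaussian-style range without an assumption on reach. It then adapts the bound to networks whose nodes are not i.i.d.

The construction for Theorem 3 keeps label propagation scores very close to the threshold. A small random shift of the threshold removes the difficulty. The same argument covers $k$-nn, whose neighborhoods depend on the sample, and it removes the $\ln n$ term from the expected range of the upper bound in [7].

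**Corollary 5.** *Consider either of the following rules.*

1. *The $k$-nn rule. Let $K=k$.*
2. *Label propagation on any network, with its threshold drawn once, independently of the data, uniformly from $[1/2-\gamma,1/2+\gamma]$, where $0<\gamma\le1/2$. Let $K=1/(2\gamma)$.*

*If $\delta\le1/10$ and $K\lambda\le n$, then for every $D$ the bound (8) with $m=\sqrt{n\lambda/K}$ has expected range at most $7\sqrt{K\lambda/n}$. In the second case, the expectation is also over the threshold.*

*Proof.* By (25), $E\{\hat p-p^*\}\le Pr\{g_T(x)\ne g_F(x)\}$. Given $F$ and $(x,y)$, each example is missing from $T$ with probability at most $(m+1)/n$.

The $k$-nn prediction changes only if one of the $k$ nearest neighbors is missing.

For label propagation, couple the walks for $F$ and $T$ as in the appendix. They have the same outcome unless the walk for $F$ ends at a missing example. So $E|u_T(x)-u_F(x)|\le(m+1)/n$. The threshold separates the two scores with probability at most $|u_T(x)-u_F(x)|/(2\gamma)$.

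In both cases, $E\{\hat p-p^*\}\le K(m+1)/n$. Substitute this into (24), and use $2<m\le n$. ∎

Now take a fixed network with $N$ nodes. The graph and the true labels are arbitrary. Only the set $S$ of nodes with revealed labels is random. Suppose we know numbers $o_v>0$ such that, for every node $v$ and every set $T$ that does not contain $v$,

$$Pr\{S=T\cup\{v\}\}\ge o_v\,Pr\{S=T\}. \tag{40}$$

That is, whatever happens to the other nodes, the odds that $v$ is selected are at least $o_v$. Independent selection with probabilities $\pi_v\in(0,1)$ satisfies (40) with $o_v=\pi_v/(1-\pi_v)$. So does the union of such a sample with any independently chosen set, such as the nodes visited by a crawl.

Select $0<t<\min_vo_v$, and let $q_v=t/o_v$. For each $v\in S$, independently, withhold $v$, and withhold each other node $w\in S$ with the same label independently with probability $q_w$. Let $e_v$ indicate that the resulting classifier misclassifies $v$. Let $R$ be the number of nodes outside $S$ that $g_S$ misclassifies.

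**Theorem 6.** *For every monotone rule, every selection process that satisfies (40), and every $0<\delta<1$, with probability at least $1-\delta$,*

$$R\le\hat R\equiv\frac{2\ln(1/\delta)-\sum_{v\in S}\ln(1-q_ve_v)}{\ln(1+t)}. \tag{41}$$

*Suppose further that nodes are selected independently with the same probability $\pi\le1/2$, and let $n=\pi N$ and $o_v=\pi/(1-\pi)$. Suppose each prediction depends only on the revealed labels in a fixed set of at most $k/\pi$ nodes, with $1\le k\le n$. If $\epsilon\le1/2$, then the choice $q_v=\epsilon/\sqrt k$ gives $E\{\hat R-R\}\le7\epsilon N$.*

*Proof.* Fix a label $y$. Form $V$ by including each node $v\in S$ with label $y$ independently with probability $q_v$, and let $T=S-V$. Let $C(T)$ be the set of nodes outside $T$ that have label $y$ and are misclassified by $g_T$.

Take a value $T_0$ of $T$, a set $V_0$ of label-$y$ nodes disjoint from $T_0\cup C(T_0)$, and any $X\subseteq C(T_0)$. Apply (40) once for each node of $X$, and use $o_vq_v=t$:

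$$Pr\{T=T_0,\,V=V_0\cup X\}\ge t^{|X|}\,Pr\{T=T_0,\,V=V_0\}. \tag{42}$$

The events on the LHS are disjoint for different triples $(T_0,V_0,X)$. Summing over all triples gives

$$E\big\{(1+t)^{|C(T)|}\,I(V\cap C(T)=\emptyset)\big\}\le1. \tag{43}$$

Let $R_y$ count the errors in $R$ that have true label $y$. By monotonicity, $|C(T)|\ge R_y$. Given $S$, the indicator in (43) is $\prod_v(1-a_v(V))$, with $a_v$ defined as in (13). Also, $E\{a_v(V)\mid S\}=q_vE\{e_v\mid S\}$. The Harris Inequality and the conditional independence of the $e_v$ then give

$$E\Big\{(1+t)^{R_y}\prod_{v\in S:\,y_v=y}(1-q_ve_v)\Big\}\le1. \tag{44}$$

Combine the two labels by the Cauchy-Schwarz Inequality, then apply Markov's Inequality, to obtain (41).

For the second statement, write $q$ and $o$ for the common values of $q_v$ and $o_v$. Then $\pi q\le t\le q\le1/2$. Since $-\ln(1-q)\le q(1+q)$ and $\ln(1+t)\ge t/(1+t)$,

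$$\hat R\le(1+3q)\sum_{v\in S}\frac{e_v}{o}+\frac{3\lambda N}{qn}. \tag{45}$$

The sum in (45) has expectation $(1-\pi)\sum_vPr\{e_v=1\mid v\in S\}$, which is at most $N$. By comparison,

$$E\{R\}=(1-\pi)\sum_vPr\{g_S(v)\ne y_v\mid v\notin S\}. \tag{46}$$

The two probabilities for node $v$ differ only in whether other nodes with its label are revealed at rate $\pi(1-q)$ or at rate $\pi$. At most $k/\pi$ of those nodes matter. So, by (6), the probabilities differ by at most $q\sqrt k$. Hence

$$\frac{E\{\hat R-R\}}{N}\le q\sqrt k+3q+\frac{3\lambda}{qn}\le7\epsilon. \tag{47}$$

∎

With $k=n$, the second statement covers every monotone rule on every fixed graph, and it needs no assumption about label frequencies.

## V. DISCUSSION

Theorem 3 concerns growing networks, in which the distribution of future nodes is unknown. For a known fixed graph with uniformly selected nodes, Theorem 6 gives order $n^{-1/4}$, but we have no matching lower bound. Knowledge of the unlabeled nodes may permit a better rate.

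The network in Theorem 3 has a number of features that is exponential in $\sqrt k$. It would be interesting to learn whether minimum cut, or label propagation with threshold exactly $1/2$, has nearly Gaussian-style bounds on all networks of polynomial size.

Our bounds are one-sided, and we have not tested them on data. In practice it may help to invert (12) directly for each label. That gives separate bounds on false positive and false negative rates, and it avoids the worst-case variance used in (20). The proof of Lemma 4 works for any number of labels, but the proof of Theorem 2 uses the fact that there are only two.

Finally, many classifiers are monotone once a few parameters, such as a metric or a set of edge weights, have been fitted. Selection from a fixed finite set of monotone rules is covered by a union bound. Extending the method to richer fitted families is an open problem.

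## APPENDIX

This appendix checks condition (4) for the rules named in the paper. The arguments are standard.

*Nearest neighbors and kernel votes.* For each input, order the possible examples by distance, with a fixed rule for ties. The $k$-nn rule takes a vote over the first $k$ examples of $T$, or over all of them if there are fewer. A tied vote gives label 0. A new example with label $y$ either has no effect, adds a vote for $y$, or replaces one vote by a vote for $y$. So the margin for $y$ does not fall. The same holds for a vote with any fixed nonnegative kernel.

*Iterated votes.* Start all unlabeled nodes in fixed states. Update them by weighted majority votes of their neighbors, with a fixed schedule, a fixed number of updates, and a fixed rule for ties. By induction over the updates, adding a labeled node with label $y$ can only enlarge the set of nodes in state $y$.

*Label propagation.* Compare the walks with and without one added example. In a fixed network, use the same path for both. In a growing network, a step in the larger graph, conditioned on not entering the added node, has the same distribution as a step in the smaller graph. So, in either setting, the walks can be coupled to agree until the added example is reached. At that point the walk that sees the example ends with its label. Hence an added 1 cannot lower a score, and an added 0 cannot raise one. The score of a new node is covered too, since it corresponds to a walk that takes its first step from that node and cannot return. So the rule is monotone for every threshold.

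*Minimum cut.* This argument is due to Topkis [24]. Let $f(A)$ be the cost of giving label 1 to the set of nodes $A$, with known labels enforced by sufficiently large finite penalties. The cost is submodular:

$$f(A\cap A')+f(A\cup A')\le f(A)+f(A'). \tag{48}$$

So its minimizers are closed under intersection, and the rule selects the smallest one, $A$.

Adding an example with label 1 changes the cost to $f+w$, where $w$ is nonincreasing under inclusion. Let $A'$ minimize $f+w$. Then

$$f(A\cup A')\ge f(A')+w(A')-w(A\cup A')\ge f(A'). \tag{49}$$

By (48), $f(A\cap A')\le f(A)$, so $A\subseteq A'$. Hence no prediction moves from 1 to 0.

Adding an example with label 0 adds a nondecreasing function to the cost, and the new cost is again submodular. Apply the same argument with the old and new costs exchanged. It shows that the new smallest minimizer is contained in the old one, so no prediction moves from 0 to 1.
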